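\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\EE{\mathbb{E}}
\def\RR{\mathbb{R}}
\def\sE{\mathsf{E}}
\def\sJ{\mathsf{J}}
\def\ep{\varepsilon}
\def\om{\omega}
\DeclareMathOperator{\re}{Re}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\begin{document}

\title[Growth laws for a formation game]{Sharp growth laws for a partially observed leader-follower formation game in which each agent observes only its predecessor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a linear-quadratic stochastic differential game with long-run average costs for a chain of $N$ noisy double integrators. The leader tracks a target with Brownian velocity, each follower tracks its predecessor, and each agent measures only its own spacing error. We prove that an equilibrium exists and that all equilibria, including nonlinear and time-varying ones, have the same costs. Averaged over the agents, the equilibrium cost has exact order $N^{7/8}$ for exact sensors, $N^{13/11}$ for a noisy scalar measurement combining relative position and velocity, and $N^{19/14}$ for a noisy measurement of relative position. The mean-square formation errors have orders $N^{3/8}$, $N^{9/11}$ and $N^{15/14}$. A leader who also pays for the followers' errors cannot lower the order of her cost by committing to another linear time-invariant law. The best cooperative linear time-invariant laws have costs of orders $N^{1/4}$, $N^{1/2}$ and $N^{5/8}$, so the price of anarchy grows at least polynomially. If the followers share all measurements, there is an equilibrium with uniformly bounded costs.
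\end{abstract}

\maketitle

\section{Introduction}

In the game approach to formation control, every robot minimizes a cost made of its own formation error and its own control effort \cite{Gu}. The approach is attractive because each robot needs only a local objective. In practice its sensors are local too. A basic question is then how well such robots keep a large formation.

Stochastic linear-quadratic (LQ) leader-follower games were studied by Yong \cite{Yong}, and partially observed versions in \cite{ZS,LMFZ}. Li, Hu, Shi and Zheng \cite{LHSZ} applied this framework to a leader and several followers with noisy double-integrator dynamics. They identify the restriction of information to the communication graph as the main obstacle in formation games. In their model, however, all followers have the same observation, which contains that of the leader. When observations are private, each agent must estimate the estimates of the others; see \cite{Bab} for recent work on such games. For fully observed single integrators on a directed chain, Feng, Fouque and Ichiba \cite{FFI} found the equilibrium explicitly and showed that its variance stays finite on the infinite chain.

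The effect of size has mostly been studied without strategic agents. Seiler, Pant and Hedrick \cite{SPH} used a Bode integral to show that any fixed linear predecessor-following controller amplifies some disturbance exponentially along a string. Heterogeneous strings are treated in \cite{MB,Pates}, and scaling laws for static gains in \cite{BJMP,LFJ}. Farnam and Sarlette \cite{FS} proved string instability for identical nonlinear discrete-time controllers. Designing LQ controllers one vehicle after another was proposed in \cite{AGJ}. These results do not give the growth of the equilibrium cost. At equilibrium the controllers differ from one another, their orders may grow along the chain, and each is defined implicitly by all its predecessors.

We determine this growth for a directed chain with long-run average costs and a target with Brownian velocity. There are three types of sensor, indexed by $d=1,2,3$. Our contributions are the following.
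\begin{enumerate}
\item[{\bf (i)}] An equilibrium exists, and its costs are unique among all causal strategies. We find the exact orders in $N$ of the cost and of the formation error, both averaged over the agents (Theorem \ref{main}). To our knowledge these exponents are new.
\item[{\bf (ii)}] If the leader also pays for the followers' formation errors, we find the exact order of her Stackelberg value over linear time-invariant commitments (Theorem \ref{leader}).
\item[{\bf (iii)}] We find the exact order of the cooperative optimum over linear time-invariant laws (Theorem \ref{coop}). For noisy position sensors, no strategies at all have average cost of order less than $N^{1/4}$ (Theorem \ref{universal}).
\item[{\bf (iv)}] If the followers share all measurements, as in \cite{LHSZ}, there is an equilibrium with bounded costs (Theorem \ref{shared}).
\end{enumerate}
The orders, per agent, are as follows.
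\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|ccc}
sensor&equilibrium cost&formation error&cooperative linear cost\\ \hline
$d=1$: exact&$N^{7/8}$&$N^{3/8}$&$N^{1/4}$\\
$d=2$: noisy, with velocity&$N^{13/11}$&$N^{9/11}$&$N^{1/2}$\\
$d=3$: noisy position&$N^{19/14}$&$N^{15/14}$&$N^{5/8}$
\end{tabular}
\end{center}

The proof does not solve the recursion for the controllers. It follows three scalars along the chain: the control energy, a Bode integral as in \cite{SPH}, and a weighted Itakura--Saito divergence of the acceleration spectrum. The main new step is an inequality for the third, which comes from the optimality of each follower.

Section \ref{s2} sets up the game. Section \ref{s3} constructs the best responses and proves the three estimates. Section \ref{s4} derives the growth laws, and Section \ref{s5} compares them with cooperation and with shared information. Section \ref{s6} lists open questions. Two probabilistic arguments are given in the appendices.

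\section{Problem Formulation}\label{s2}

Let $W_0,\dots,W_N,V_1,\dots,V_N$ be independent standard scalar Brownian motions. Index $0$ denotes the target, $1$ the leader, and $2,\dots,N$ the followers. After subtracting the desired offsets, the positions and velocities satisfy
\begin{equation}
dq_k=v_k\,dt,\qquad dv_k=u_k\,dt+dW_k,\qquad q_k(0)=v_k(0)=0,
\end{equation}
where $u_0=0$. The spacing error of agent $k$ is $e_k=q_{k-1}-q_k$.

For a process $\xi$ put
\[
\|\xi\|_*^2=\limsup_{\tau\to\infty}\frac1\tau\,\EE\int_0^\tau|\xi_t|^2dt,
\]
and call $\xi$ \emph{null} if $\|\xi\|_*=0$. An exponentially stable linear system maps null inputs to null outputs. The formation error, control energy and cost of agent $k$ are
\[
E_k=\|(e_k,\sqrt\rho\,\dot e_k)\|_*^2,\qquad U_k=\|u_k\|_*^2,\qquad J_k=\|(e_k,\sqrt\rho\,\dot e_k,\sqrt r\,u_k)\|_*^2 .
\]
The following assumptions hold throughout.
\begin{enumerate}
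\item[{\bf (A1)}] $r>0$ and $\rho\ge0$.
\item[{\bf (A2)}] All agents have the same type of sensor. For $d=1$, agent $k$ observes $Y_k=\dot e_k$, or equivalently $e_k$, and we set $\sigma=h=0$. For $d=2,3$ it observes
\[
dY_k=(e_k+h\dot e_k)\,dt+\sigma\,dV_k,\qquad Y_k(0)=0,\quad\sigma>0,
\]
with $h>0$ if $d=2$ and $h=0$ if $d=3$.
\end{enumerate}

As in \cite{Ben}, let $Y_k^0$ be the observation obtained by replacing $u_k$, and only $u_k$, by zero. An agent who remembers its control can compute each of $Y_k$ and $Y_k^0$ from the other. A \emph{strategy} is a rule $u_k(t)=\pi_k(t,Y_k^0)$, where $\pi_k$ is progressively measurable and locally square integrable in $t$ along each continuous path. Every profile determines the motion, successively in $k$.

An \emph{equilibrium} is a profile in which each $\pi_k$ minimizes $J_k$ given $\pi_1,\dots,\pi_{k-1}$. Since $J_k$ does not depend on later agents, this is both the Nash equilibrium and the Stackelberg equilibrium in which strategies are announced in the order of the chain.

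The constants $c,C$ and those implicit in $\lesssim,\gtrsim,\asymp$ depend only on $r,\rho,\sigma,h$, unless stated otherwise.

\begin{remark}
The dynamics and running costs are of the type used in \cite[Section 5]{LHSZ}, where the leader also only tracks her reference. That paper has a finite horizon, a known reference and a negative control weight for the leader. We use none of its results.
\end{remark}

\section{The Followers' Problem}\label{s3}

We begin with linear strategies. A real rational function is \emph{stable} if it has no pole in $\re s\ge0$. We write $s=i\om$ on the imaginary axis, $X^*(s)=X(-s)$, and $\av{X}=\frac1{2\pi}\int_\RR X(i\om)\,d\om$. For stable $H$, the Poisson and Poisson--Jensen formulas at a point $x\downarrow0$ give
\begin{align}
\av{\om^{-2}\re H}&=\tfrac12H'(0)&&\text{if $H$ is proper and }H(0)=0,\label{poisson}\\
\av{\om^{-2}\log|H|^2}&\ge H'(0)&&\text{if }H(0)=1.\label{bode}
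\end{align}
Equality holds in \eqref{bode} if $H$ has no zero in $\re s>0$.

A \emph{linear law} is a stable $T$ such that $T=1+O(s^2)$ at $0$ and $T=O(s^{-d})$ at $\infty$. It defines the strategy $u_k=T\dot Y_k^0$ if $d=1$, and $u_k=\frac{s^2T}{1+hs}\dot Y_k^0$ if $d\ge2$. Let the agents use linear laws $T_k$. With $\alpha_k=u_k+\dot W_k$ and $\zeta_k=\frac{\sigma s^2}{1+hs}\dot V_k$, we have
\[
u_k=T_k(\alpha_{k-1}-\dot W_k+\zeta_k),\qquad s^2e_k=\alpha_{k-1}-\alpha_k .
\]
The three terms in the bracket are independent, and $\zeta_k$ has spectral density $n=\sigma^2\om^4/(1+h^2\om^2)$. So the spectral densities $S_k$ of $\alpha_k$ and $\Phi_k$ of $e_k$ satisfy $S_0=1$ and
\begin{equation}\label{rec}
\begin{aligned}
S_k&=|T_k|^2(S_{k-1}+n)+|1-T_k|^2,\\
\om^4\Phi_k&=|1-T_k|^2(S_{k-1}+1)+|T_k|^2n .
\end{aligned}
\end{equation}
Each $S_k$ is even, rational and positive, with $S_k(0)=S_k(\infty)=1$.

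Factor $S_{k-1}+1+n=\Psi_k\Psi_k^*$, where $\Psi_k$ and $1/\Psi_k$ are stable and $\Psi_k(0)=\sqrt2$. Then $\Psi_k$ has order $s^{d-1}$ at infinity, and $|\Psi_k|\ge1$ on $\re s\ge0$ by the maximum principle. With $F_k=T_k\Psi_k$,
\begin{equation}\label{costs}
E_k=\av{(1+\rho\om^2)\Phi_k},\qquad U_k=\av{|F_k|^2},\qquad J_k=E_k+rU_k,
\end{equation}
\begin{equation}\label{SF}
S_k=|F_k|^2+1-2\re T_k\le(1+|F_k|)^2 .
\end{equation}

\begin{lemma}\label{exist}
Suppose that agents $1,\dots,k-1$ use linear laws. Then some linear law $T_k$ minimizes $J_k$ among all strategies.

Suppose next that these agents change their strategies so that $(e_j,\dot e_j,u_j)_{j<k}$ changes by a null process. Then, under every best response of agent $k$, the process $(e_k,\dot e_k,u_k)$ differs by a null process from that produced by $T_1,\dots,T_k$.
\end{lemma}

\begin{proof}
Under the linear laws $u_{k-1}=\mathbf c^\top\xi$, where $\xi$ is the state of a stable system driven by the upstream noises. The vector $Z=(\xi,e_k,\dot e_k)$ satisfies an equation $dZ=(AZ+Bu_k)\,dt+\Sigma\,d\mathbf W$. Its only unstable modes are those of the double integrator. They are controllable from $u_k$ and from $W_k$, and observable from the cost and, for $d\ge2$, from the sensor.

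By the standard theory for stabilizable and detectable systems \cite{KS}, the control Riccati equation has a solution $\Pi\ge0$ whose gain $K$ makes $A-BK$ stable. Likewise, the Kalman gain converges to a stabilizing gain. For $d=1$ only $\xi$ has to be estimated, from $dY_k^0=\mathbf c^\top\xi\,dt+dW_{k-1}-dW_k$. Removing the noise correlation halves the intensity of $W_{k-1}$ and feeds $\mathbf c^\top\xi$ back through its input matrix. This preserves stabilizability and detectability, so the same conclusion holds.

We treat the two situations together, always computing $\xi$ from the linear laws. Let $\hat Z$ be the output of the steady-state filter fed with the actual observation and control. Put $\tilde Z=Z-\hat Z$ and $w=u_k+K\hat Z$. The error $\tilde Z$ does not depend on $\pi_k$. The upstream change adds a null drift to $Z$ and a null process to $\tilde Z$.

Suppose $J_k<\infty$. Then $\|Z\|_*<\infty$, so each interval $[\tau,\tau+\sqrt\tau]$ contains a time at which $\EE|Z|^2=O(\sqrt\tau)$. It\^o's formula for $Z^\top\Pi Z$ up to these times gives
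\[
J_k=\operatorname{tr}(\Sigma^\top\Pi\Sigma)+r\|w+K\tilde Z\|_*^2 .
\]
The time average of $\EE|K\tilde Z|^2$ converges, and that of $\EE[wK\tilde Z]$ tends to zero by Appendix \ref{appA}. Hence $J_k$ is a constant plus $r\|w\|_*^2$.

Since $u_k=-KZ+K\tilde Z+w$ and $A-BK$ is stable, the best responses are exactly the strategies for which $w$ is null. The second assertion follows from the same formula.

Finally, $w=0$ is a stabilizing time-invariant controller. Its closed-loop transfer functions from $-\dot W_k$ to $u_k$ and to $e_k$ are $T_k=O(s^{-d})$ and $(1-T_k)/s^2$. Both are stable, so $T_k$ is a linear law.
\end{proof}

By induction, there is an equilibrium in linear laws, and every equilibrium has the same values of $E_k,U_k,J_k$. The same holds for the followers when the leader commits to any linear law. We call the law $T_k$ of Lemma \ref{exist} \emph{optimal}.

We now use optimality. When the index is dropped, $S$ means $S_{k-1}$, all other symbols have index $k$, and $\ep=1-T$. Define
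\begin{equation}\label{G}
G=\frac{\ep(S+1)-Tn}{s^2\Psi^*}=\frac{\ep\Psi}{s^2}-\Theta,\qquad \Theta=\frac{\sigma^2s^2}{(1-h^2s^2)\Psi^*},
\end{equation}
and put $\beta_k=J_k^{3/8}E_k^{1/8}$.

\begin{lemma}\label{foc}
If $T$ is optimal, the function $Q$ defined by $Q^*=G-s^2(rF+\rho G)$ is stable. Moreover,
\begin{gather}
|G(0)|\lesssim1+J^{1/8}E^{3/8},\qquad |G'(0)|\lesssim1+J^{1/2},\label{low}\\
b\,|T(b)|\lesssim\beta,\qquad\av{|F|^2\mathbf 1_{|\om|\ge b}}\lesssim\beta^2/b\qquad(b\ge1).\label{high}
\end{gather}
\end{lemma}

\begin{proof}
The Cauchy--Schwarz inequality gives $|G|^2\le\Phi$ on the imaginary axis. Thus $G$ is strictly proper, and $Q=O(s)$ has no pole on the axis.

For $x>0$ and real $\delta$, the function $T+\delta s^2(s+x)^{-3}/\Psi$ is a linear law. Differentiating \eqref{costs} at $\delta=0$ gives $\av{(x-s)^{-3}Q^*}=0$. By residues, the left side equals $X''(x)/2$, where $X$ is the stable strictly proper part of $Q^*$. Hence $X=0$, and $Q$ is stable.

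Let $G_+$ be the stable part of $G$. Let $f,g$ be the impulse responses of $F,G_+$. With norms in $L^2(0,\infty)$, we have $\|f\|^2=U$ and $\|g\|^2+\rho\|g'\|^2\le E$. The identity $X=0$ says that
\[
\lambda=rf+\rho g\quad\text{satisfies}\quad\lambda''=g\ \text{ on }(0,\infty).
\]
We use the Hardy--Littlewood inequality $\|\lambda'\|^2\le2\|\lambda\|\|\lambda''\|$ \cite[Theorem 259]{HLP}, and the elementary bound $\|y\|_\infty^2\le2\|y\|\|y'\|$. Since $\|\lambda\|^2\lesssim J$ and $\|\lambda''\|^2\le E\le J$, they yield
\[
|\lambda'(0)|\lesssim J^{1/8}E^{3/8},\qquad\|\lambda\|_\infty+\|\lambda'\|\lesssim\beta,\qquad\|f\|_\infty+\|f'\|\lesssim\beta .
\]
Now \eqref{high} follows from $|T(b)|\le|F(b)|\le\|f\|_\infty/b$, and from the fact that $sF-f(0)$ is the Laplace transform of $f'$.

Integration by parts gives $G_+(0)=-\lambda'(0)$ and $G_+'(0)=-\lambda(0)$. The first term on the right of \eqref{G} is stable and proper. Hence $G-G_+=\Theta_+-\Theta=\Theta_++O(s^2)$ at zero, where $\Theta_+$ is the stable proper part of $\Theta$. For $d=1,2,3$, respectively,
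\[
\Theta_+=0,\qquad\Theta_+=\frac{\sigma^2}{2h^2\Psi(1/h)(1+hs)},\qquad\Theta_+=\sigma .
\]
Since $|\Psi|\ge1$ in the right half-plane, $\Theta_+(0)$ and $\Theta_+'(0)$ are bounded by constants. This proves \eqref{low}.
\end{proof}

For the first estimate, we compare the optimal law with the test laws
\[
T_{a,b}(s)=\Big(1+\frac sb\Big)^{-3}\Big(1+\frac{3a}b\,\frac s{s+a}\Big),\qquad0<a\le1\le b.
\]
We have $1-T_{a,b}=s^2(1+s/b)^{-3}\big[3b^{-2}+sb^{-3}+3b^{-1}(s+a)^{-1}\big]$. Therefore
\begin{equation}\label{test}
|T_{a,b}|^2\le\frac{(1+3a/b)^2}{(1+\om^2/b^2)^3},\qquad|1-T_{a,b}|^2\lesssim\frac{\om^4}{(\om^2+a^2)(\om^2+b^2)} .
\end{equation}
By \eqref{rec} and \eqref{costs}, the cost of using $T_{a,b}$ behind a predecessor with spectrum $S$ is at most
\begin{equation}\label{testcost}
r\av{|T_{a,b}|^2S}+C\av{\frac{(1+\om^2)(1+S)}{(\om^2+a^2)(\om^2+b^2)}}+Cb^{2d-1}.
\end{equation}

\begin{lemma}[Energy]\label{energy}
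If $T_{k-1}$ and $T_k$ are optimal, then for every $b\ge1$,
\[
E_k+rU_k\le rU_{k-1}+C\big(b^{-4/3}U_{k-1}+b^{2d-1}+\beta_{k-1}\big).
\]
\end{lemma}

\begin{proof}
Take $a=b^{-1/3}$ in \eqref{testcost}. By \eqref{test}, \eqref{SF} and the Poisson formula at $b$,
\[
\frac{\av{|T_{a,b}|^2S_{k-1}}}{(1+3b^{-4/3})^2}\le\av{\frac{b^2S_{k-1}}{b^2+\om^2}}\le U_{k-1}+\frac b2-bT_{k-1}(b).
\]
The last term is bounded by \eqref{high}. By \eqref{SF}, the middle term of \eqref{testcost} is at most $Ca^{-2}(b^{-2}U_{k-1}+b^{-1})\le C(b^{-4/3}U_{k-1}+1)$.
\end{proof}

The other two estimates concern the finite quantities
\[
\ell_k=\av{\frac{\log S_k}{\om^2}},\qquad D_k=\av{\frac{(\sqrt{S_k}-1)^2}{\om^4}},\qquad M_k=\av{\frac{S_k-1-\log S_k}{\om^4}} .
\]
One may think of $\ell_k$ as the delay with which agent $k$ learns of a manoeuvre of the target. Note that $D_k\le M_k$, because $\log\sqrt S\le\sqrt S-1$. Put $m_k=\Psi_k'(0)/\Psi_k(0)$.

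\begin{lemma}[Delay]\label{delay}
For arbitrary linear laws,
\begin{equation}\label{lm}
\ell_{k-1}\le\ell_k\lesssim D_k^{1/3},\qquad|m_k|\lesssim1+M_{k-1}^{1/3}.
\end{equation}
If $k\ge2$, $b\ge1$ and $\av{(|F_{k-1}|^2+|F_k|^2)\mathbf 1_{|\om|\ge b}}\le b^{2d-1}/(8\pi)$, then $\ell_k-\ell_{k-1}\gtrsim1/b$.
\end{lemma}

\begin{proof}
Let $x=|\sqrt{S_k}-1|$. Then $|\log\frac{1+S_k}2|\lesssim\min(x,\sqrt x)$. We use the first bound on $|\om|\le\delta$, the second on $|\om|>\delta$, and H\"older's inequality on each part. With $\delta=D_k^{-1/3}$ (the case $D_k=0$ is trivial), this gives
\[
\av{\om^{-2}\Big|\log\frac{1+S_k}2\Big|}\lesssim(D_k\delta)^{1/2}+(D_k/\delta)^{1/4}=2D_k^{1/3}.
\]
The upper bound for $\ell_k$ follows from $\log S\le2\log\frac{1+S}2$. By the equality case of \eqref{bode}, $m_k=\av{\om^{-2}\log\frac{1+S_{k-1}+n}2}$. Since $\av{\om^{-2}\log(1+n)}$ is a finite constant, the bound for $m_k$ follows.

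Next, \eqref{rec} and \eqref{bode}, with $T_k'(0)=0$, give
\begin{equation}\label{incr}
\ell_k-\ell_{k-1}\ge\av{\frac1{\om^2}\log\Big(1+\frac n{S_{k-1}}+\frac{|1-T_k|^2}{|T_k|^2S_{k-1}}\Big)}\ge0 .
\end{equation}
Under the last hypothesis of the lemma, $|F_{k-1}|^2+|F_k|^2\le b^{2d-2}/4$ on at least half of $[b,2b]$. If $d=1$, then on this set $|T_k|\le\frac12$ and $|T_k|^2S_{k-1}\le\frac14$, so the last fraction in \eqref{incr} is at least $1$. If $d\ge2$, then on this set $S_{k-1}\le3b^{2d-2}\lesssim n$ by \eqref{SF}. In both cases the set contributes at least $c/b$.
\end{proof}

\begin{lemma}[Divergence]\label{div}
For every linear law $T_1$ we have $M_1\le5E_1$. If $T_k$ is optimal, then
\[
M_k-M_{k-1}+J_k\le C\Big[E_k+\big(1+M_{k-1}^{1/3}\big)\big(1+J_k^{1/8}E_k^{3/8}\big)\Big].
\]
\end{lemma}

\begin{proof}
We first show that, for any linear law,
\begin{equation}\label{log}
-\log(S_k/S)\le2\re\ep+4|\ep|^2(1+S).
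\end{equation}
By \eqref{rec}, $S_k/S\ge|T|^2+|\ep|^2/S$. If $|\ep|\le\frac12$, use $-\log|1-\ep|^2\le2\re\ep+2|\ep|^2$. If $|\ep|>\frac12$, use $1=|T+\ep|^2\le(|T|^2+|\ep|^2/S)(1+S)$. It gives $-\log(S_k/S)\le S\le4|\ep|^2S$, while $2\re\ep+4|\ep|^2\ge0$. This proves \eqref{log}.

Also by \eqref{rec}, $S_k-S=\om^4\Phi-2S\re\ep$. Adding \eqref{log} and integrating, we obtain
\begin{equation}\label{dM}
M_k-M_{k-1}\le5E-2I,\qquad I=\av{\om^{-4}(S-1)\re\ep}.
\end{equation}
For $k=1$ we have $S=1$, and the first assertion follows.

For an optimal law we can compute $I$ exactly. By \eqref{G}, $s^2GF^*=\ep(S+1)-\om^4\Phi$. Substituting $G=s^2(rF+\rho G)+Q^*$ and taking real parts gives
\[
\frac{(S-1)\re\ep}{\om^4}=\Phi+r|F|^2+\rho\re(GF^*)+\frac{\re H}{\om^2},\qquad H=\frac{2\ep}{s^2}-QF .
\]
By Lemma \ref{foc}, $H$ is stable and proper. Up to $O(s^2)$ at zero,
\[
\ep/s^2=G/\Psi,\qquad Q=G^*,\qquad F=\Psi=\sqrt2\,(1+ms).
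\]
So $H(0)=0$ and $H'(0)=2\sqrt2\,(G'(0)-mG(0))$. Formula \eqref{poisson} now yields
\begin{equation}\label{identity}
I=\av\Phi+rU+\rho\av{GF^*}+\sqrt2\,\big(G'(0)-mG(0)\big).
\end{equation}
Here $rU=J-E$ and $|\av{GF^*}|\lesssim\sqrt{EJ}$. Insert \eqref{identity} into \eqref{dM} and use \eqref{low} and \eqref{lm}. The terms $C\sqrt{EJ}$ and $C\sqrt J$ are together at most $J+C(1+E)$, which proves the lemma.
\end{proof}

\section{The Leader's Problem}\label{s4}

Let the leader commit to any linear law $T_1$, possibly depending on $N$, and let the followers respond optimally. Put
\[
\sE=1+\frac1N\Big(J_1+\sum_{k=2}^NE_k\Big),\qquad\sJ=1+\frac1N\sum_{k=1}^NJ_k,\qquad L^3=1+\max_{k\le N}M_k,
\]
and define the exponents
\begin{equation}\label{exp}
\gamma=\frac{6d+1}{3d+5},\qquad\eta=\frac{6d-3}{3d+5}.
\end{equation}

Sum Lemma \ref{div} once up to $N$, and once up to the index at which $M_k$ is largest. H\"older's inequality gives
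\[
L^3+N\sJ\lesssim N\sE+NL\,\sJ^{1/8}\sE^{3/8}.
\]
The last term equals $(L^3)^{1/3}(N\sJ)^{1/8}(N^{21/13}\sE^{9/13})^{13/24}$, and $\frac13+\frac18+\frac{13}{24}=1$. By Young's inequality,
\begin{equation}\label{A}
L^3+N\sJ\lesssim N\sE+N^{21/13}\sE^{9/13}.
\end{equation}

Next, $\sum_{k=2}^N\beta_k^2\le N\sJ^{3/4}\sE^{1/4}$. Take $b=C_1(\sJ^{3/4}\sE^{1/4})^{1/(2d)}$ with $C_1$ large. By \eqref{high} and Markov's inequality, at least half of the indices $3\le k\le N$ satisfy the last hypothesis of Lemma \ref{delay}. Hence $(N-2)/b\lesssim\ell_N\lesssim L$. Since $b,L\ge1$, this gives
\begin{equation}\label{B}
N\lesssim L\,\big(\sJ^{3/4}\sE^{1/4}\big)^{1/(2d)}.
\end{equation}

If $\sE\le N^2$, the second term on the right of \eqref{A} dominates. Then $L\lesssim N^{7/13}\sE^{3/13}$ and $\sJ\lesssim N^{8/13}\sE^{9/13}$, and \eqref{B} becomes $N^{6d-3}\lesssim\sE^{3d+5}$. Since $\eta<2$, we conclude that in all cases, and uniformly in $T_1$,
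\begin{equation}\label{lower}
\sE\gtrsim N^\eta .
\end{equation}
The energy estimate supplies the matching upper bound.

\begin{theorem}\label{main}
Under {\rm(A1)} and {\rm(A2)} an equilibrium exists, and all equilibria have the same values of $E_k$, $U_k$ and $J_k$. For all $N\ge1$,
\[
\frac1N\sum_{k=1}^NJ_k\asymp N^{\frac{6d+1}{3d+5}},\qquad\frac1N\sum_{k=1}^NE_k\asymp N^{\frac{6d-3}{3d+5}}.
\]
\end{theorem}

\begin{proof}
The first statement follows from Lemma \ref{exist}. In equilibrium $T_1$ is optimal, so $J_1$ and $E_1$ are positive constants. Sum Lemma \ref{energy} over $2\le k\le N$ with $b=\sJ^{3/(6d+1)}$. The terms $rU_k$ telescope, and we get
\[
\sE\lesssim\sJ^\theta+\sJ^{3/8}\sE^{1/8},\qquad\theta=\frac{6d-3}{6d+1}=\frac\eta\gamma .
\]
Since $\theta\ge3/7$, Young's inequality gives $\sE\lesssim\sJ^\theta$.

Then \eqref{A} gives $\sJ\lesssim\sJ^\theta+N^{8/13}\sJ^{9\theta/13}$. Therefore $\sJ\lesssim N^{8/(13-9\theta)}=N^\gamma$ and $\sE\lesssim N^\eta$. Conversely, $\sE\gtrsim N^\eta$ by \eqref{lower}, and so $\sJ\gtrsim\sE^{1/\theta}\gtrsim N^\gamma$.

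The additive constants in $\sE$ and $\sJ$ are negligible for large $N$. For bounded $N$ the lower bounds follow from $E_1>0$.
\end{proof}

\begin{theorem}\label{leader}
Fix $\vartheta>0$. Suppose that the leader commits to a linear law $T_1$ and that the followers then play an equilibrium. With constants depending also on $\vartheta$,
\[
\inf_{T_1}\Big(J_1+\vartheta\sum_{k=2}^NE_k\Big)\asymp N^{1+\eta}.
\]
This order is attained by the law which minimizes $J_1$ alone.
\end{theorem}

\begin{proof}
The lower bound follows from \eqref{lower} and $\min J_1>0$. The upper bound follows from Theorem \ref{main}.
\end{proof}

\begin{remark}
Optimal followers thus avoid the exponential amplification caused by a fixed linear controller \cite{SPH}. Since $\gamma>\eta$, almost all of their total cost is control effort.
\end{remark}

\section{Application to multi-agent formation control}\label{s5}

Suppose that the sensing graph is a tree rooted at the leader and that each robot tracks its parent. A robot's cost depends only on its own strategy and those of its ancestors, so Theorem \ref{main} applies to every branch. In particular, it describes a V-formation with two wings of length $N$. We now return to the chain and ask how much of the growth is due to selfishness and how much to local sensing.

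\subsection{Cooperative robots}

\begin{theorem}\label{coop}
The infimum of $\frac1N\sum_kJ_k$ over all profiles of linear laws is of order $N^{\frac{2d-1}{2d+2}}$. Consequently, the ratio of the equilibrium cost to the optimum over all strategies is at least $cN^{5/8}$, $cN^{15/22}$ and $cN^{41/56}$ for $d=1,2,3$.
\end{theorem}

\begin{proof}
For the upper bound, let all agents use $T=T_{a,b}$ with $b=N^{1/(2d+2)}$ and $a=b/N$. By \eqref{test}, $|T|^{2j}\le e^6(1+\om^2/b^2)^{-j}$ for $j\le N$. Iterating \eqref{rec} gives
\[
S_k\lesssim1+\big(|1-T|^2+|T|^2n\big)\frac{\om^2+b^2}{\om^2}\lesssim1+b^{2d-2}\min(1,\om^2).
\]
Then \eqref{testcost} gives $J_k\lesssim b^{2d-1}+1/(ab^2)=2b^{2d-1}$.

For the lower bound, take any linear laws. Define $\sJ$ as before, and let $b=C_1\sJ^{1/(2d-1)}$ with $C_1$ large. Since $\av{|F_k|^2}\le J_k/r$, Markov's inequality and Lemma \ref{delay} give $\ell_N\gtrsim(N-1)/b$.

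From $\alpha_{k-1}-\alpha_k=s^2e_k$ we have $|\sqrt{S_k}-\sqrt{S_{k-1}}|\le\om^2\sqrt{\Phi_k}$. Hence $D_N\le N^2\sJ$. For $N\ge2$, \eqref{lm} now gives $N^3\sJ^{-3/(2d-1)}\lesssim N^2\sJ$. This is the required bound for large $N$, and $\min J_1>0$ covers bounded $N$. The ratios follow from Theorem \ref{main}.
\end{proof}

With position sensors, some growth remains even for nonlinear strategies. The proof of the next theorem is in Appendix \ref{appB}.

\begin{theorem}\label{universal}
If $d=3$, every profile of strategies satisfies $\frac1N\sum_kJ_k\gtrsim N^{1/4}$.
\end{theorem}

\subsection{Followers with a common observation}

Let $\mathbf Y^0$ be the vector of all $N$ observations when all controls are zero. The leader still uses its first component only, but the followers' strategies may now be functionals of $\mathbf Y^0$. This is the information pattern of \cite{LHSZ}, with open-loop controls.

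\begin{theorem}\label{shared}
With this information there is an equilibrium in which $J_k\le C$ for all $1\le k\le N$.
\end{theorem}

\begin{proof}
The noises $W_{k-1}-W_k$ have covariance matrix $\mathbf L=\operatorname{tridiag}(-1,2,-1)$. Diagonalizing $\mathbf L$ decouples the steady-state filter. For an eigenvalue $\mu\in(0,4)$, its gains are read from
\[
\sigma^2\om^4+\mu(1+h^2\om^2)=\big|\sigma s^2+(2\sigma\sqrt\mu+h^2\mu)^{1/2}s+\sqrt\mu\big|^2 .
\]
Thus the normalized innovation $\nu$ enters the estimates of $(e_k)$ and $(\dot e_k)$ through the matrices
\[
\mathbf A=(2\sigma\mathbf L^{1/2}+h^2\mathbf L)^{1/2}-h\mathbf L^{1/2},\qquad\mathbf B=\mathbf L^{1/2},
\]
and $\mathbf A^2\le2\sigma\mathbf L^{1/2}$. The filtering errors have uniformly bounded variances, since $\mu<4$.

The leader's optimal control is a stable filter of $\dot\nu$. Its impulse response is a row vector $f_1$ with $\|f_1\|^2=U_1$. Completing squares as in Lemma \ref{exist}, we find successively that follower $k$ has a best response of the same form. Its impulse response $f_k$ minimizes
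\begin{equation}\label{det}
\|g\|^2+\rho\|g'\|^2+r\|f_k\|^2,\qquad g''=f_{k-1}-f_k,\quad g(0)=\mathbf A_k,\quad g'(0)=\mathbf B_k,
\end{equation}
where $\mathbf A_k,\mathbf B_k$ are the $k$th rows. The cost $J_k$ is this minimum plus the cost of the filtering error. The minimum is at most $C(1+\|f_{k-1}\|^2)$, so it suffices to bound $\|f_k\|$.

Let $\Lambda\ge0$ be the self-adjoint operator on $L^2(0,\infty)$ associated with the closed, densely defined form $g''\mapsto(\|g\|^2+\rho\|g'\|^2)/r$, $g\in H_0^2$. Put $P=I-(I+\Lambda)^{-1}$. By linearity,
\[
f_k=Pf_{k-1}+\mathbf A_kp_1+\mathbf B_kp_2=P^{k-1}f_1+\sum_{j=2}^kP^{k-j}(\mathbf A_jp_1+\mathbf B_jp_2).
\]
Here $p_1,p_2$ solve the scalar version of \eqref{det} with $f_{k-1}=0$ and initial data $(1,0)$ and $(0,1)$.

For $0\le x<1$, the vector $z=(x^{k-j}\mathbf 1_{2\le j\le k})_j$ satisfies $z^\top\mathbf Lz\le2$ and $z^\top\mathbf L^{1/2}z\le\sqrt2\,(1-x)^{-1/2}$. The spectral theorem for $P$ therefore gives
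\[
\|f_k\|\lesssim\|f_1\|+\|p_2\|+\|(I+\Lambda)^{1/4}p_1\| .
\]

It remains to show that the last norm is finite. Write $p_1=-y''$, where $y$ decays exponentially, $y(0)=1$ and $y'(0)=0$. The functions $y_j(t)=y(2^{-j}t)-y(2^{-j-1}t)$ lie in $H_0^2$, and $y''=\sum_{j\ge0}y_j''$. By scaling,
\[
\|(I+\Lambda)^{1/4}y_j''\|^2\le\|y_j''\|\,\|(I+\Lambda)^{1/2}y_j''\|\lesssim2^{-3j/2}\,2^{j/2}=2^{-j}.
\]
These norms are summable, which completes the proof.
\end{proof}

\section{Conclusion}\label{s6}

We have found the exact order of the average equilibrium cost in a chain of double integrators with predecessor-only sensing. It is polynomial in $N$, and it exceeds the cooperative cost by a power of $N$. When the followers share their measurements, there is an equilibrium without this growth.

Several questions remain open. Our sharp bounds concern averages over the chain, and we have not proved that $J_k\asymp k^\gamma$ for each $k$. Theorem \ref{leader} does not cover nonlinear commitments. The cooperative optimum over all strategies is not determined: for $d=3$ its order lies between $N^{1/4}$ and $N^{5/8}$. Sensing graphs with cycles would require another method, since the best responses can no longer be found successively.

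\appendix

\section{Asymptotic Orthogonality Between Filtering Error and Filtration}\label{appA}

We complete the proof of Lemma \ref{exist}. We must show that $\frac1\tau\EE\int_0^\tau wK\tilde Z\,dt\to0$ whenever $w$ is a causal functional of $Y_k^0$ with $\|w\|_*<\infty$. In this appendix constants may depend on the upstream laws, but not on $\tau$.

First let the upstream agents use their linear laws. Let $\chi$ be $K$ times the error of the exact Kalman filter, and let $\nu$ be the normalized innovation. The process $\chi$ is the output of an exponentially stable system driven by the noises. So its covariance operator on $L^2(0,\tau)$ is bounded by a constant $C$.

The pair $(\chi,\nu)$ is Gaussian, and $\chi_t$ is independent of $\nu|_{[0,t]}$. Hence
\[
\chi_t=\int_t^\tau\Gamma(t,t')\,d\nu_{t'}+\chi_t^\perp,
\]
where $\chi^\perp$ is independent of $\nu|_{[0,\tau]}$. Both $\Gamma\Gamma^*$ and the covariance operator of $\chi^\perp$ are bounded by $C$. By the stochastic Fubini theorem,
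\[
\int_0^\tau w\chi\,dt=\int_0^\tau(\Gamma^*w)\,d\nu+\int_0^\tau w\chi^\perp dt,
\]
and $\Gamma^*w$ is adapted. Conditioning on $\nu$ and then using the exponential supermartingale, we get, for every real $x$,
\begin{equation}\label{expo}
\EE\exp\Big(x\int_0^\tau w\chi\,dt-Cx^2\int_0^\tau w^2dt\Big)\le1 .
\end{equation}

Now make the upstream change, and denote its effect by $\delta$. The new observation $Y_k^0$ is the old one computed from shifted noises. For $d\ge2$ we add $\sigma^{-1}\int(\delta q_{k-1}+h\,\delta v_{k-1})\,dt$ to $V_k$. For $d=1$ we subtract $\int\delta u_{k-1}\,dt$ from $W_k$.

The added drift depends only on the upstream noises. It is null, because $\delta u_{k-1}$ is null and $\delta q_{k-1}=-\sum_{j<k}\delta e_j$. By the Cameron--Martin formula, the law of the shifted noises on $[0,\tau]$ has relative entropy $o(\tau)$ with respect to the original law.

Let $\chi'$ be $\chi$ computed from the shifted noises. The Gibbs inequality $\EE_{\mathbb Q}X\le\operatorname{KL}(\mathbb Q\,\|\,\mathbb P)+\log\EE_{\mathbb P}e^X$ and \eqref{expo} give
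\[
x\,\EE\int_0^\tau w\chi'dt\le Cx^2\,\EE\int_0^\tau w^2dt+o(\tau).
\]
Divide by $\tau$, let $\tau\to\infty$, and then let $x\to0$ from both sides. The time average of $\EE[w\chi']$ tends to zero. Finally, $K\tilde Z-\chi'$ is null, by the stability of the filters and the convergence of the Kalman gain. This proves the claim.

\section{A Lower Bound for Arbitrary Strategies}\label{appB}

We prove Theorem \ref{universal}. Like the argument of \cite{FS}, the proof limits the speed at which information travels along the chain. In \cite{FS} the limit comes from the time step. Here it comes from the control energy, through a coupling.

Let $\sJ=1+\frac1N\sum_kJ_k$. We may assume that $\sJ$ is finite and, since $\min J_1>0$, that $N$ is large. Put $H=c_1(N^4/\sJ)^{1/5}$, with $c_1$ small. By averaging over $t_0$, we can choose $t_0$ and $t_1=t_0+H$ so that
\begin{equation}\label{window}
\EE\sum_k\int_{t_0}^{t_1}u_k^2\,dt\lesssim NH\sJ,\qquad\EE|q_N(t_1)-q_0(t_1)|^2\lesssim N^2\sJ .
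\end{equation}

We construct two copies of the system. They share $W_1,\dots,W_N$. They also share $W_0$ up to time $t_0$, after which its two versions have independent increments. Let $\Delta_k$ be the difference between the two versions of $q_k$. We couple the sensor noises successively, and define times $t_0=\theta_0\le\theta_1\le\dots\le t_1$ such that $\Delta_k=0$ on $[0,\theta_k]$.

Condition on everything constructed before step $k$. The two versions of $Y_k^0/\sigma$ must be Brownian motions with deterministic drifts that differ by $\Delta_{k-1}/\sigma$. Let $\theta_k'$ be the largest $t\le t_1$ with $\int_0^t\Delta_{k-1}^2\le\sigma^2$. The total variation distance between the laws of their increments on $[\theta_{k-1},\theta_k']$ is at most that between $\mathcal N(0,1)$ and $\mathcal N(1,1)$, which is less than $\frac12$.

We can therefore couple the observations so that they always agree on $[0,\theta_{k-1}]$, and agree on $[0,\theta_k']$ on an event $A_k$ of conditional probability $\frac12$. Set $\theta_k=\theta_k'$ on $A_k$, and $\theta_k=\theta_{k-1}$ otherwise. By causality the two versions of $u_k$ agree up to $\theta_k$. Each copy has the correct law, and the events $A_k$ are independent.

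For $k\ge1$ put $X_k=\int_{t_0}^{t_1}\ddot\Delta_k^2\,dt$. On $[\theta_k,t_1]$ we have $\Delta_k(t)^2\le X_k(t-\theta_k)^3$. Hence
\[
\theta_{k+1}'\ge\min\big(t_1,\ \theta_k+(\sigma^2/X_k)^{1/4}\big).
\]
By the law of large numbers, \eqref{window} and Markov's inequality, the following holds with probability at least $\frac34$ for a suitable constant $C_2$: at least $N/3$ of the events $A_2,\dots,A_N$ occur, and at most $N/6$ of the $X_k$ exceed $C_2H\sJ$. On this event,
\[
\theta_N\ge\min\Big(t_1,\ t_0+\frac N6\Big(\frac{\sigma^2}{C_2H\sJ}\Big)^{1/4}\Big)=t_1,
\]
provided $c_1$ is small enough. In particular, $\Delta_N(t_1)=0$.

On the other hand, $\Delta_0(t_1)$ is centered Gaussian with variance $2H^3/3$, so $|\Delta_0(t_1)|\ge cH^{3/2}$ with probability at least $\frac12$. Using \eqref{window} in both copies, we obtain
\[
H^3\lesssim\EE|\Delta_N(t_1)-\Delta_0(t_1)|^2\lesssim N^2\sJ .
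\]
Substituting the value of $H$ gives $\sJ\gtrsim N^{1/4}$. \qed

\end{document}
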